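# MSA-LEARNER: MINIMAX RATES FOR SURROGATE-ASSISTED CATE ESTIMATION, WITH A THIRD-ORDER REGIME UNDER SCARCE LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Personalized decisions rely on the conditional average treatment effect (CATE), but often only a surrogate of the primary outcome is recorded for every subject. The recent SA-learner estimates the CATE in this setting at the oracle rate plus two products of nuisance errors, provided a fixed fraction of outcomes is observed. We show that this guarantee is not optimal under Hölder smoothness. We propose the Multiscale Surrogate-Assisted Learner (MSA-learner) for $n$ records, about $m\le n$ of them labeled, with an arbitrary surrogate distribution. For a known covariate density, it is minimax up to logarithms at all smoothness levels when $m\asymp n$. It is also minimax up to logarithms for polynomially scarce labels when the labeling mechanism is constant or sufficiently smooth. The rate has a third-order regime governed by $n^2m$, in which confounding and missingness together are harder than either alone. Surrogates can improve the exponent of the rate, and a vanishing fraction of labels can suffice for the complete-data rate.

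## 1 INTRODUCTION

The CATE describes how the benefit of an intervention varies with baseline covariates. In observational studies its estimation requires adjustment for confounding. When the primary outcome is costly, a second adjustment is needed because only some records are labeled. Surrogate outcomes, measured after treatment on everyone, can make this second adjustment possible.

The SA-learner of Anonymous (n.d.) regresses a doubly robust score on the covariates. Its main theorem states that

$$\|\hat\tau-\tau\|_2=O_p\big(\text{oracle rate}+r_\nu r_\pi+r_\mu r_\rho\big). \tag{1}$$

Here $r_\pi,r_\rho,r_\mu,r_\nu$ are the uniform errors in the propensity score, the labeling probability, and the outcome regressions with and without surrogates. The labeling probability must be bounded away from zero. The bound does not say whether the products are necessary, how many labels are needed, or whether surrogates improve more than a constant.

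We answer these questions over Hölder classes. Our contributions are the following.

- **A faster rate.** In the setting of (1), each nuisance exponent $s/(2s+\text{dimension})$ improves to $s/\text{dimension}$. This needs no knowledge of the covariate density and no regularity of the surrogate distribution.
- **Minimax rates in both sample sizes.** We let the labeled fraction vanish and prove upper and lower bounds that agree up to logarithms in the cases listed in Corollary 1.
- **An interaction between the two adjustments.** The minimax risk can be polynomially larger than both the complete-data risk and the risk with known treatment and labeling probabilities. We identify the interaction term and attain it by imputing outcomes at a different resolution for each scale of the propensity correction.

## 2 RELATED WORKS

### 2.1 Semi-supervised learning

Zhang et al. (2023) study mean estimation with a vanishing labeling probability. Huang et al. (2027) derive minimax rates for policy learning and CATE estimation with surrogates in randomized experiments. In their model, extra surrogate records help policy learning but leave the CATE rate unchanged. We show that under unknown confounding the CATE rate does change.

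### 2.2 Causal inference with surrogate outcomes

Cheng et al. (2021) and Kallus & Mao (2025) use surrogates to reduce the variance of average effect estimators without imposing the criterion of Prentice (1989). Pryce et al. (2025) develop orthogonal CATE learners with missing outcomes. The SA-learner is the closest work to ours, and we use its identification. Robins et al. (2016) construct higher-order estimators of scalar functionals under two-occasion monotone missingness.

### 2.3 Conditional average treatment effect estimation

With complete data, Kennedy et al. (2024) obtain the pointwise minimax rate using a second-order version of the R-learner (Nie & Wager, 2021). Liu & Neykov (2026) treat global losses. Hou & Li (2026) prove the lower bound under uniform design and show that a rough covariate density can slow estimation. Our rate reduces to the known complete-data rate when missingness is negligible.

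Our final regression follows Kennedy et al. (2024). Undersmoothing on separate folds comes from Newey & Robins (2018); see also Kennedy (2023) and McClean et al. (2024). Coupling resolutions in a cubic statistic goes back to Kerkyacharian & Picard (1996) and Robins et al. (2008). Our interpolation weights combine barycentric spanners (Awerbuch & Kleinberg, 2008) with sample compression (Littlestone & Warmuth, 1986).

The lower bounds place nuisance mixtures (Robins et al., 2009) inside Assouad's lemma, as in Bonvini et al. (2023). One of them uses moment matching, in the spirit of Wu & Yang (2019) and Zeng et al. (2024).

**Notation.** Constants $C,c>0$ depend only on the fixed model parameters, and $L$ stands for a factor $C(\log n)^C$. All three may change between occurrences. Statements hold for sufficiently large $n$. We write $\|\cdot\|_2$ for the Lebesgue $L^2$ norm, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm.

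## 3 PROBLEM FORMULATION

We observe $n$ independent copies of $(X,A,S,R,RY)$. The covariate $X\in[0,1]^d$ has density $f$, the treatment $A$ is binary, and the surrogate $S$ lies in $[0,1]^q$ with $q\ge1$. The indicator $R$ equals one when $Y$ is observed. Put $W=(X,A,S)$, $\bar d=d+q$, and

$$\pi(x)=\mathbb P(A=1\mid X=x),\qquad \rho(w)=\mathbb P(R=1\mid W=w),$$
$$\mu(w)=\mathbb E[Y\mid W=w,R=1],\qquad \nu(x,a)=\mathbb E[\mu(W)\mid X=x,A=a].$$

**Assumption 1.** *For a fixed $c_0\in(0,1/4]$:*

*(a) Consistency and ignorability: $(S,Y)=(S(A),Y(A))$ and $Y(a)\perp A\mid X$.*

*(b) Missing at random: $R\perp Y\mid W$.*

*(c) Boundedness: $|Y|\le1$, $c_0\le\pi\le1-c_0$ and $c_0\le f\le1/c_0$.*

*(d) Label budget: $\rho=\epsilon\rho_0$, where $c_0\le\rho_0\le1$, $\epsilon=m/n$ and $n^{c_0}\le m\le n$.*

The CATE is then $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]=\nu(x,1)-\nu(x,0)$. The expected number of labels is of order $m$. The case $m=n$ is the positivity condition of the SA-learner.

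The learner knows $m$ and is given a fixed working density $\bar f$ with $c_0\le\bar f\le1/c_0$. We write $r_f=\|f/\bar f-1\|_\infty$. The choice $\bar f\equiv1$ is always available and gives $r_f\le C$.

## 4 METHODS

Split the sample into folds $I_1,\dots,I_7$ of size $n'=\lfloor n/7\rfloor$, and fix a polynomial degree $\ell$. Records left over in any split are discarded.

### 4.1 Pseudo-outcomes from surrogates

Since $S$ may have any distribution, we use interpolation weights that need no design condition.

Attach an independent uniform variable $U\in[0,1]$ to each record, and let $j_n=\lceil\log_2n\rceil$. We define a tree of partitions of the values of $(W,U)$. A node at level $0\le j\le j_n$ fixes $a$ and a dyadic cube of side $2^{-j}$ in $(x,s)$. The next $j_n$ levels successively bisect the range of $U$. The *width* of a node is the side of its cube.

Let $V(w)\in\mathbb R^p$ list the monomials in $(x,s)$ of degree at most $\ell$. Take a block of records, some of which are designated *donors*. In each node, select donors whose vectors $V(W)$ form a maximal-volume basis of the span of all donor vectors in that node. The node *covers* one of its points if the point's vector is a combination of this basis with coefficients in $[-1,1]$. By Cramer's rule, a node covers all its donors.

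A target record takes its weights from these coefficients at the deepest node covering it, and inherits that node's width. If no node covers it, the weights are zero and the width is one. Averaging over $G$ disjoint blocks gives an *interpolation matrix* $T$, with rows indexed by targets and columns by donors. Let $r_i(s)$ be the average over blocks of the $s$-th power of the width of target $i$.

**Algorithm 1.** *(Pseudo-outcomes)* Let $N=m/\log^6n$ and $J_0=\lceil\log^2n\rceil$. The targets are $I_3\cup I_4\cup I_5$.

**Step 1.** Cut $I_1$ into blocks of $\lceil N/\epsilon\rceil$ records, with the labeled records as donors. Form $T^{(0)}$ and set $\hat\mu=T^{(0)}Y$.

**Step 2.** Cut $I_2$ into $J_0$ equal parts, and each part into blocks of $\lceil N\rceil$ records, all of them donors. From part $j$, form $T^{(j)}$ and $\hat\rho^{j}=T^{(j)}R/\epsilon$. Coordinatewise, set
$$\hat\omega^0=0,\qquad \hat\omega^{j}=1+(1-\hat\rho^{j})\hat\omega^{j-1},\qquad \hat\omega=\hat\omega^{J_0}.$$

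**Step 3.** Call target $i$ *regular* if $r_i^{(0)}(s_\mu)$ and all $r_i^{(j)}(s_\rho)$, $j\ge1$, are at most $\log^{-2}n$. The indices $s_\mu,s_\rho$ are those of Assumption 2. For regular $i$, set
$$\tilde Y_i=\hat\mu_i+\epsilon^{-1}R_i\hat\omega_i(Y_i-\hat\mu_i).$$
Otherwise set $\tilde Y_i=0$.

This is the augmented score of Robins et al. (1994), with $1/\rho_0$ estimated by a geometric series in independent factors.

### 4.2 MSA-learner

The tuning parameters are a dyadic bandwidth $h$, a largest resolution $k_*$, and imputation resolutions $K_1,K_2,\dots$

**Algorithm 2.** *(MSA-learner)*

**Step 1.** Partition $[0,1]^d$ into $k_0\asymp n/\log^2n$ equal dyadic cubes. Let $H_4$ and $H_6$ be the least squares smoothers of degree $\ell$ on each cube, based on $I_4$ and $I_6$. Set $\hat\pi=H_6A$.

**Step 2.** Let $k_j=2^{jd}k_0$, and let $J\ge0$ be the number of $j\ge1$ with $k_j\le k_*$. For $j\ge1$, let $\Pi_j$ denote both the $L^2$ projection onto piecewise polynomials of degree $2\ell$ on $k_j$ equal dyadic cubes and its kernel. Put $\Pi_0=0$. For $i\in I_5$ and $1\le j\le J$, define
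$$D_{0i}=A_i-\hat\pi(X_i),\qquad D_{ji}=-\frac1{n'}\sum_{l\in I_7}(\Pi_j-\Pi_{j-1})(X_i,X_l)\frac{A_l-\hat\pi(X_l)}{\bar f(X_l)}.$$

**Step 3.** If $j\ge1$ and $K_j\le n'$, cut $I_3$ into blocks of $\lceil K_j\rceil$ records, all of them donors. Let $M_j$ be their interpolation matrix for the targets $I_4\cup I_5$. If $j=0$ or $K_j>n'$, let $M_j$ be the restriction of a vector to $I_4\cup I_5$.

**Step 4.** For each dyadic cube $B$ of side $h$, let $\phi_B$ be an $L^2$-orthonormal basis of the polynomials of degree at most $\ell$ on $B$, extended by zero. For $y$ indexed by $I_4\cup I_5$, put
$$\Psi_{B,j}(y)=\frac1{n'}\sum_{i\in I_5}\frac{\phi_B(X_i)}{\bar f(X_i)}D_{ji}\{y_i-H_4y(X_i)\},\qquad \Psi_B=\sum_{j=0}^J\Psi_{B,j}.$$
Compute
$$\hat Q_B=\Psi_B\big(A\phi_B(X)^\top\big),\qquad \hat b_B=\sum_{j=0}^J\Psi_{B,j}(M_j\tilde Y).$$
On $B$, return $\hat\tau=\phi_B^\top\hat Q_B^{-1}\hat b_B$, clipped to $[-2,2]$. Return zero if a required inverse does not exist.

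The outcome vector changes with $j$. A finer propensity correction has a smaller mean, so it tolerates a coarser and less noisy imputation.

## 5 THEORY

Fix $C_0\ge1$. The ball $\mathcal H^s$ consists of functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $C_0$, the highest being Hölder with exponent $s+1-\lceil s\rceil$ and constant $C_0$.

**Assumption 2.** *For known positive indices, $\pi\in\mathcal H^{s_\pi}$, $\nu(\cdot,0)\in\mathcal H^{s_\nu}$ and $\tau\in\mathcal H^{s_\tau}$. In each treatment arm, $\mu\in\mathcal H^{s_\mu}$ and $\rho_0\in\mathcal H^{s_\rho}$.*

Take $\ell$ at least as large as all five indices, and write
$$\alpha=\frac{s_\pi}d,\quad \beta=\frac{s_\nu}d,\quad \lambda=\frac{s_\mu}{\bar d},\quad \kappa=\frac{s_\rho}{\bar d},\quad g=2+\frac d{s_\tau},\quad t_*=\min\Big(1,\frac\lambda\alpha\Big).$$
The oracle rate from $m$ outcomes is $m^{-1/g}$. Define
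$$\Delta_{\rm full}=(n^2)^{-1/\left(g+\frac1{\alpha+\beta}\right)},\qquad \Delta_t=(n^{1+t}m)^{-1/\left(g+\frac{1+t\beta/\lambda}{\alpha+\beta}\right)},$$
$$\delta=\max\{\Delta_{\rm full},\ \min(\Delta_0,\Delta_{t_*})\},$$
$$\Delta_{n,m}=\begin{cases}\max\{m^{-1/g},\ \delta\},&\lambda\le s_\tau/d,\\ \max\{m^{-\lambda/(2\lambda+1)},\ n^{-1/g},\ \Delta_{\rm full}\},&\lambda>s_\tau/d.\end{cases}$$
The complete-data rate of Kennedy et al. (2024) is $\max(n^{-1/g},\Delta_{\rm full})$.

We first describe the pseudo-outcomes. Let $\mathcal G$ be generated by $(W,U)$ on $I_1,\dots,I_5$, by $R$ on $I_1$, and by $X$ on $I_6$.

**Proposition 1.** *Under Assumptions 1 and 2, the bias $e_i=\mathbb E[\tilde Y_i\mid\mathcal G]-\mu(W_i)$ satisfies*
$$\mathbb Ee_i^2\le L\,(m^{-2(\lambda+\kappa)}+m^{-1}).$$
*With probability at least $1-n^{-2}$, $\|\operatorname{Cov}(\tilde Y\mid\mathcal G)\|\le Cn/m$.*

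**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(a) Take $h^{s_\tau}\asymp\max(m^{-1/g},\delta)$, $k_*=\delta^{-1/(\alpha+\beta)}$ and $K_j=\max\{m,(\delta k_j^\alpha)^{-1/\lambda}\}$. Then*
$$\big(\mathbb E\|\hat\tau-\tau\|_2^2\big)^{1/2}\le Cm^{-1/g}+L\big(\delta+m^{-\lambda-\kappa}+r_fn^{-\alpha-\beta}\big).$$
*If $\rho$ is known, taking $\tilde Y=RY/\rho$ removes the term $m^{-\lambda-\kappa}$.*

*(b) If every $M_j\tilde Y$ is replaced by a least squares estimate of $\mu$, with the tuning in Appendix A.3, the bound becomes*
$$L\big(m^{-\lambda/(2\lambda+1)}+n^{-1/g}+\Delta_{\rm full}+r_fn^{-\alpha-\beta}\big).$$

Let $\mathcal R_{n,m}=\inf_{\hat\tau}\sup(\mathbb E\|\hat\tau-\tau\|_2^2)^{1/2}$, where the supremum is over laws satisfying Assumptions 1 and 2 with $f\equiv1$.

**Theorem 2.** *For all smoothness indices,*
$$\mathcal R_{n,m}\ge c\,\Delta_{n,m}+L^{-1}n^{-\lambda-\kappa}.$$
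*The bound $c\,\Delta_{n,m}$ holds even in the submodel $\rho_0\equiv1$. If $\Delta_0\ge m^{-1/g}$, every estimator that ignores $S$ has worst-case risk at least $c\,\Delta_0$ in that submodel.*

Combining the two theorems gives the minimax rate.

**Corollary 1.** *Up to logarithmic factors, $\mathcal R_{n,m}$ equals $\Delta_{n,m}+m^{-\lambda-\kappa}$ in either of the following cases:*

*(i) $m\asymp n$, with arbitrary smoothness;*

*(ii) $m^{-\lambda-\kappa}\le\Delta_{n,m}$, which holds for every $m$ if $\lambda+\kappa\ge1/g$.*

*In the submodel $\rho_0\equiv1$, the minimax rate is $\Delta_{n,m}$ up to logarithms for all parameter values.*

To compare with (1), take $m=n$. Even with the optimal regression rates (Stone, 1982), the remainder in (1) is
$$n^{-\frac\alpha{2\alpha+1}-\frac\beta{2\beta+1}}+n^{-\frac\lambda{2\lambda+1}-\frac\kappa{2\kappa+1}}.$$
Here $\delta=\Delta_{\rm full}\le\max(n^{-1/g},n^{-\alpha-\beta})$. Up to logarithms, Theorem 1 with $\bar f\equiv1$ therefore replaces this remainder by $n^{-\alpha-\beta}+n^{-\lambda-\kappa}$. The oracle rate is attained without a logarithm if $\min(\alpha+\beta,\lambda+\kappa)>1/g$. By Theorem 2 it is unattainable if this minimum is below $1/g$.

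The term $\Delta_{t_*}$ is the new regime, and it can be read as follows. Confounding at a resolution $k>n$ is visible only through the roughly $n^2/k$ pairs with nearly equal covariates. Such a pair has a label of its own with probability about $m/n$. Alternatively, it can borrow one from a third record in the same one of $K$ cells of $(X,S)$, with probability about $m/K$. The second route gives $n^2m/(kK)$ informative triples. When $\lambda\ge\alpha$, the finest propensity scale is the hardest and $t_*=1$. When $\lambda<\alpha$, an intermediate scale is the hardest and $t_*=\lambda/\alpha$.

## 6 A WORKED EXAMPLE

We report no simulations, and instead evaluate the rates. Let $d=9$, $q=1$, $s_\pi=s_\nu=1/2$, $s_\mu=1$, $s_\rho=3$ and $s_\tau=9$. Corollary 1(ii) applies to every $m$.

| Number of labels | Minimax rate, up to logarithms |
|---|---|
| $m\le n^{3/7}$ | $m^{-1/3}$ |
| $n^{3/7}\le m\le n^{5/6}$ | $(n^2m)^{-1/17}$ |
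| $n^{5/6}\le m\le n$ | $n^{-1/6}$ |

Inside the middle range, the rate is slower than the complete-data rate $n^{-1/6}$. It is also slower than the rate $m^{-1/3}$ of inverse probability weighting with known $\pi$ and $\rho$. Yet it is polynomially faster than $(nm)^{-1/12}$, the lower bound for estimators that ignore surrogates.

The complete-data rate needs only $n^{5/6}$ labels. By comparison, (1) gives $n^{-1/10}$ with order $n$ labels.

## 7 CONCLUSION

Over Hölder classes, the MSA-learner improves the SA-learner's guarantee and extends it to scarce labels. The matching lower bounds show that confounding and missingness interact through triples of records.

Several questions remain. Our bounds do not match when $m$ is polynomially smaller than $n$ and $m^{-\lambda-\kappa}$ dominates $\Delta_{n,m}$. We do not claim that the dependence on $r_f$, or the logarithmic factors, are optimal. The lower bounds use discrete surrogate laws, so further restrictions on those laws might permit faster rates. Finally, unlike the SA-learner, our method uses known smoothness and specific nuisance estimators.

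## REFERENCES

Anonymous. SA-learner: Surrogate-assisted meta-learner with missing outcomes. Manuscript under review, n.d.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

M. Bonvini, E. H. Kennedy, and L. Keele. Minimax optimal subgroup identification. arXiv:2306.17464, 2023.

D. Cheng, A. Ananthakrishnan, and T. Cai. Robust and efficient semi-supervised estimation of average treatment effects with application to electronic health records data. *Biometrics*, 77, 2021.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Y. Hou and Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623, 2026.

Y. Huang, Y. Jiang, and X. Yan. Semi-supervised policy learning with surrogate outcomes. arXiv:2612.49978, 2027.

N. Kallus and X. Mao. On the role of surrogates in the efficient estimation of treatment effects with limited outcome data. *JRSS B*, 87, 2025.

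E. H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.*, 17, 2023.

E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, 52, 2024.

G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 24, 1996.

N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

S. Liu and M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496, 2026.

A. McClean, S. Balakrishnan, E. H. Kennedy, and L. Wasserman. Double cross-fit doubly robust estimators: Beyond series regression. arXiv:2403.15175, 2024.

W. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

X. Nie and S. Wager. Quasi-oracle estimation of heterogeneous treatment effects. *Biometrika*, 108, 2021.

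R. Prentice. Surrogate endpoints in clinical trials: Definition and operational criteria. *Stat. Med.*, 8, 1989.

M. Pryce, K. Diaz-Ordaz, R. Keogh, and S. Vansteelandt. Causal machine learning for heterogeneous treatment effects in the presence of missing outcome data. arXiv:2412.19711, 2025.

J. M. Robins, A. Rotnitzky, and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 89, 1994.

J. M. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008. Extended technical report, arXiv:1601.05820, 2016.

J. M. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 3, 2009.

C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

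Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47, 2019.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

Y. Zhang, A. Chakrabortty, and J. Bradic. Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. *Inf. Inference*, 12, 2023.

## A APPENDIX

### A.1 Interpolation matrices

**Lemma 1.** *Let $T$ be built from $G$ blocks of $b$ records, disjoint from the targets. Suppose each record is a donor with probability at least $\epsilon'$ given $(W,U)$, where $b\epsilon'\ge cN$ and $1\le N\le n$. For fixed $s>0$:*

*(a) $|T_{il}|\le1/G$ and $\sum_l|T_{il}|\le p$. If $s\le\ell$ and $F\in\mathcal H^s$ in each arm, then $|\sum_lT_{il}F(W_l)-F(W_i)|\le Cr_i(s)$.*

*(b) $\mathbb E\,r_i(s)^2\le L(N^{-2s/\bar d}+N^{-1})$.*

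*(c) With probability at least $1-n^{-3}$, $\|T\|^2\le Cn\log^2n/(GN)$.*

*Proof.* Each block contributes at most $p$ coefficients in $[-1,1]$, which reproduce polynomials at a covered target. Taylor's theorem gives (a). An uncovered target has width one, so the bound also holds there.

Fix a block and a node. The uncovered part of the node is determined by at most $p$ records and contains no donor. Fix such a tuple of records and condition on it. If the set it determines has probability greater than $\xi$, then the chance that no other record is a donor in that set is at most $(1-\epsilon'\xi)^{b-p}\le e^{p-cN\xi}$.

Take $\xi=C\log n/N$. There are polynomially many blocks, nodes and tuples. Hence, with probability at least $1-n^{-4}$, every uncovered part has probability at most $\xi$. Work on this event.

For $j\le j_n$, a target has width greater than $2^{-j}$ only if its level-$j$ node does not cover it. This has probability at most $2^{j\bar d+1}\xi$. The $2s$-th moment of the width is therefore at most
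$$n^{-2s}+C\sum_{j\le j_n}2^{-2js}\min(1,2^{j\bar d}\xi)\le L(N^{-2s/\bar d}+N^{-1}).$$
Jensen's inequality over blocks proves (b).

A target uses a non-leaf node only if the child containing it does not cover it. This has probability at most $2^{\bar d}\xi$. A leaf has probability at most $1/n$. By Chernoff's bound, with probability at least $1-n^{-4}$, at most $Cn\xi$ targets use any given node in any given block. A donor belongs to $2j_n+1$ nodes, so the absolute column sums of $T$ are at most $Cn\xi j_n/G$. Since $\|T\|^2$ is at most the product of the largest absolute row and column sums, (c) follows. ∎

### A.2 Proof of Proposition 1

Condition on $\mathcal G$ and restrict vectors to regular targets. For a random vector $F$, put $|F|_*=\max_i(\mathbb EF_i^2)^{1/2}$ and $[F]=\|\operatorname{Cov}F\|^{1/2}$. For independent $F,F'$, the coordinatewise product satisfies
$$|FF'|_*\le|F|_*|F'|_*,\qquad [FF']\le[F]\,|F'|_*+|F|_*[F']. \tag{2}$$
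The second inequality follows from the law of total variance, conditioning on $F'$.

The matrix $T^{(0)}$ has $G\asymp m/N$ blocks and acts on independent responses of variance at most one. Each $T^{(j)}$, $j\ge1$, has $G\asymp n/(J_0N)$ blocks and acts on independent responses of variance at most $1/\epsilon$. Every row has squared norm at most $p/G$. Lemma 1(a) and regularity give
$$|\hat\mu-\mu|_*+|\hat\rho^j-\rho_0|_*\le C\log^{-2}n.$$
The events of Lemma 1(c) hold together with probability at least $1-n^{-2}$. On them,
$$[\hat\mu]+[\hat\rho^j]\le C\epsilon^{-1/2}\log^2n.$$

With $\omega=1/\rho_0$,
$$\hat\omega^j-\omega=(1-\hat\rho^j)(\hat\omega^{j-1}-\omega)+(\rho_0-\hat\rho^j)\omega.$$
The two factors in the first product are independent, and $|1-\hat\rho^j|_*\le1-c_0/2$. Iterating and using (2),
$$|\hat\omega-\omega|_*\le C\log^{-2}n,\qquad |\mathbb E\hat\omega_i-\omega_i|\le C\sum_{j\ge1}r_i^{(j)}(s_\rho)+n^{-1}.$$
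On the events above, the same iteration gives $[\hat\omega]\le C\epsilon^{-1/2}\log^2n$.

Given $(\hat\mu,\hat\omega)$, the $\tilde Y_i$ are independent. Their variances are at most $C\hat\omega_i^2/\epsilon$, and their means are
$$\mu_i+\rho_{0i}(\omega_i-\hat\omega_i)(\hat\mu_i-\mu_i).$$
Since $\hat\mu$ and $\hat\omega$ are independent, (2) bounds the covariance norm of this mean vector by $C/\epsilon$. This proves the covariance claim.

For the bias, let $\bar s=s_\mu+s_\rho$. At regular targets,
$$|e_i|\le Cr_i^{(0)}(s_\mu)\sum_{j\ge1}r_i^{(j)}(s_\rho)+C/n.$$
Apply $x^{s_\mu}y^{s_\rho}\le x^{\bar s}+y^{\bar s}$ to each pair of blocks. At irregular targets, $|e_i|\le1$, and Jensen's inequality shows that some $r_i^{(j)}(\bar s)\ge1/L$. In both cases
$$|e_i|\le L\sum_{j\ge0}r_i^{(j)}(\bar s)+C/n.$$
Lemma 1(b) completes the proof. ∎

### A.3 Proof of Theorem 1

Write $\Delta=\max(m^{-1/g},\delta)$. Then $h^{-d}\asymp\Delta^{2-g}=o(k_0)$, so the $k_0$ small cubes refine the cubes $B$. Let $\tau_B=\phi_B^\top\theta_B$ be a Taylor polynomial with $|\tau-\tau_B|\le C\Delta$ on $B$. Write $\boldsymbol\mu=(\mu(W_i))_i$.

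**Step 1: resolutions and designs.** We claim that
$$k_*\le n^2\delta^g,\qquad k_j\min(n,K_j)\le n^2m\,\delta^g\quad(1\le j\le J). \tag{3}$$
The first inequality restates $\delta\ge\Delta_{\rm full}$. It gives $J\le C\log n$, and it implies the second when $K_j=m$. Otherwise choose $t\in\{0,t_*\}$ with $\delta\ge\Delta_t$. Since $t\le1$ and $t\alpha\le\lambda$,
$$k_j\min(n,K_j)\le n^{1-t}\delta^{-t/\lambda}k_j^{1-t\alpha/\lambda}\le n^{1-t}k_*^{1+t\beta/\lambda}\le n^2m\,\delta^g.$$

Each small cube has expected count of order $\log^2n$. Apply Bernstein's inequality to the counts and to the entries of the Gram matrices in rescaled monomials. With probability at least $1-n^{-2}$, each small cube contains at most $Cn/k_0$ records from each of $I_4,I_5,I_6$. On the same event, $H_4$ and $H_6$ reproduce polynomials and have weights bounded by $Ck_0/n$.

Let $\mathcal E\in\mathcal G$ be the event that these properties hold, together with the covariance bound of Proposition 1 and Lemma 1(c) for the interpolating $M_j$. Its complement has probability at most $1/n$ and contributes at most $16/n$ to the squared risk.

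**Step 2: the complete-data term.** In this step, condition only on the covariates in $I_4\cup I_6$, and suppose they have the properties above. For independent responses bounded by one and $H\in\{H_4,H_6\}$, the function $Hy$ is bounded, and
$$\operatorname{Var}\int u\,Hy\le C\sum_{\text{small cubes }F}\frac n{k_0}\Big(\frac{k_0}n\int_F|u|\Big)^2\le \frac Cn\|u\|_2^2. \tag{4}$$

The weights telescope to $\sum_jD_{ji}=A_i-\check\pi(X_i)$, where
$$\check\pi=\hat\pi+\frac1{n'}\sum_{l\in I_7}\Pi_J(\cdot,X_l)\frac{A_l-\hat\pi(X_l)}{\bar f(X_l)}.$$
Conditioning on $\hat\pi$ and then using (4) gives
$$\mathbb E\check\pi(x)^2\le C(1+k_*/n),\qquad \operatorname{Var}\int u\check\pi\le C\|u\|_2^2/n. \tag{5}$$
Put $e_\pi=\pi-H_6\pi=O(k_0^{-\alpha})$. Then
$$\pi-\mathbb E\check\pi=e_\pi-\Pi_J(e_\pi f/\bar f)=O(k_0^{-\alpha}).$$
If $J\ge1$, this also equals $\pi-\Pi_J\pi+O(r_fk_0^{-\alpha})$.

Let $y_i=y(W_i)$ for a bounded function $y$. Put $y_a=\mathbb E[y\mid X,A=a]$ and $\bar y=\mathbb E[y\mid X]$. The mean of $\Psi_B(y)$ over $I_5$ is
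$$\int\phi_B\frac f{\bar f}\Big\{\pi(1-\pi)(y_1-y_0)+(\pi-\check\pi)(\bar y-H_4y)\Big\}. \tag{6}$$
The functions $\check\pi$ and $H_4y$ are independent. Take the variance successively over $I_5$, $\check\pi$ and $H_4y$. By (4), (5) and (3), each coordinate of $\Psi_B(y)$ has variance at most
$$C\|y\|_\infty^2\,(1/n+k_*/n^2)\le C\|y\|_\infty^2\Delta^g.$$

First take $y=A\phi_B^\top$, whose entries are $O(h^{-d/2})$. By (6), $\mathbb E\hat Q_B$ is within $O(k_0^{-\alpha})$ of the uniformly positive definite matrix $\int\phi_B\phi_B^\top(f/\bar f)\pi(1-\pi)$. Chebyshev's inequality gives
$$\mathbb P\{\sigma_{\min}(\hat Q_B)<c\}\le Ch^{-d}\Delta^g\le C\Delta^2. \tag{7}$$

Next take $y=\mu-A\tau_B$, and write $\nu_0=\nu(\cdot,0)$. On $B$ we have $y_1-y_0=O(\Delta)$ and $\bar y=\nu_0+O(\Delta)$. Up to $O(h^{d/2}\Delta)$, the mean of $\Psi_B(y)$ is therefore
$$\int\phi_B\,(f/\bar f)(\pi-\mathbb E\check\pi)(\nu_0-H_4\nu_0).$$
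If $J=0$, this is $O(h^{d/2}k_0^{-\alpha-\beta})=O(h^{d/2}\delta)$. If $J\ge1$, it is within $O(h^{d/2}r_fk_0^{-\alpha-\beta})$ of
$$\int\phi_B\,(\pi-\Pi_J\pi)(\nu_0-H_4\nu_0).$$
On each of the $k_J$ finest cubes, the last factor is a polynomial of degree at most $\ell$ plus $O(k_J^{-\beta})$. That polynomial times $\phi_B$ is orthogonal to $\pi-\Pi_J\pi$. So the integral is $O(h^{d/2}k_J^{-\alpha-\beta})=O(h^{d/2}\delta)$. Adding the variances and summing over $B$,
$$\sum_B\mathbb E\,1_{\mathcal E}\|\Psi_B(\boldsymbol\mu)-\hat Q_B\theta_B\|^2\le C\big(\Delta^2+r_f^2k_0^{-2\alpha-2\beta}\big). \tag{8}$$

**Step 3: the missing outcomes.** Now condition on $\mathcal G$ and work on $\mathcal E$. We have
$$\hat b_B-\Psi_B(\boldsymbol\mu)=\sum_j\Psi_{B,j}(\xi_j),\qquad \xi_j=M_j\tilde Y-\boldsymbol\mu.$$
The vectors $D_j$ and $\xi_j$ are independent. Let $\bar\xi_j$ and $\Sigma_j$ be the mean and covariance of $\xi_j$, and put $a_j=\max_i|\mathbb ED_{ji}|$. We claim that
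$$a_0\le C,\qquad a_j\le C(k_j^{-\alpha}+r_fk_0^{-\alpha})\ \ (j\ge1),\qquad \|\operatorname{Cov}D_j\|\le Ck_j/k_0. \tag{9}$$

For $j\ge1$, the mean of $D_{ji}$ is $-(\Pi_j-\Pi_{j-1})(e_\pi f/\bar f)(X_i)$. For $j=1$ this is $O(k_0^{-\alpha})$. For $j\ge2$, the difference of projections annihilates $H_6\pi$, which gives the stated bound.

The kernel $\Pi_j-\Pi_{j-1}$ is $O(k_j)$ and vanishes unless its arguments share one of the $k_{j-1}$ cubes $F$. Given $\hat\pi$, the variance of $u^\top D_j$ is thus at most
$$\frac{Ck_j}n\sum_F\Big(\sum_{X_i\in F}|u_i|\Big)^2\le C\frac{k_j}{k_0}\|u\|^2.$$
For every $j\ge0$, the mean of $D_j$ given $\hat\pi$ is affine in the independent variables $(A_l)_{l\in I_6}$. Its coefficients are $O(k_0/n)$ and link only records in the same small cube. It therefore has bounded covariance norm. This proves (9).

The map $y\mapsto(y_i-H_4y(X_i))_{i\in I_5}$ has bounded absolute row and column sums and does not mix different cubes. So each coordinate of $\Psi_{B,j}(\xi_j)$ has the form $D_j^\top\Lambda_B\xi_j$, where $\|\Lambda_B\|\le Ch^{-d/2}/n$ and $\Lambda_B$ involves only the at most $Cnh^d$ records in $B$. Split both vectors into their means and centered parts, and sum over $B$:
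$$\sum_B\mathbb E\big[\|\Psi_{B,j}(\xi_j)\|^2\mid\mathcal G\big]\le C\left\{\frac{a_j^2\|\bar\xi_j\|^2}n+\frac{a_j^2\|\Sigma_j\|}{nh^d}+\frac{k_j}{k_0}\,\frac{\|\bar\xi_j\|^2+\operatorname{tr}\Sigma_j}{n^2h^d}\right\}. \tag{10}$$

Put $\varepsilon^2=m^{-2(\lambda+\kappa)}+m^{-1}$. Proposition 1 gives $\Sigma_j\preceq C(n/m)M_jM_j^\top$. For $j=0$, the expectation of (10) over $\mathcal E$ is at most $L\varepsilon^2+C/(mh^d)$.

For $j\ge1$, Lemma 1 and $K_j\ge m$ give
$$\|M_j\|\le L,\qquad \|M_j\|_F^2\le C\min(n,K_j),\qquad \mathbb E\,1_{\mathcal E}\|\bar\xi_j\|^2/n\le L(K_j^{-2\lambda}+\varepsilon^2).$$
These bounds also hold when $M_j$ is a restriction. Moreover $K_j^{-\lambda}\le\delta k_j^\alpha\le k_*^{-\beta}\le k_0^{-\beta}$. By (9) and (3), the three terms of (10) have expectations at most
$$L(\delta^2+r_f^2n^{-2\alpha-2\beta}+\varepsilon^2),\qquad \frac{Ln^{-2\alpha}}{mh^d},\qquad \frac{Lk_j\min(n,K_j)}{n^2mh^d}\le Lh^{-d}\delta^g.$$
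Summing over $j\ge1$ costs another factor $L$. Finally, $h^{-d}\delta^g\le C\delta^2$, $1/(mh^d)\le Cm^{-2/g}$, $Ln^{-2\alpha}\le1$ and $L/m\le m^{-2/g}$. Hence
$$\sum_B\mathbb E\,1_{\mathcal E}\|\hat b_B-\Psi_B(\boldsymbol\mu)\|^2\le Cm^{-2/g}+L\big(\delta^2+m^{-2(\lambda+\kappa)}+r_f^2n^{-2\alpha-2\beta}\big). \tag{11}$$

**Step 4: conclusion.** If $\sigma_{\min}(\hat Q_B)\ge c$, then
$$\int_B(\hat\tau-\tau)^2\le C\|\hat b_B-\hat Q_B\theta_B\|^2+Ch^d\Delta^2.$$
Otherwise the integral is at most $16h^d$. Now (7), (8) and (11) prove (a). If $\rho$ is known, $\tilde Y=RY/\rho$ has $e_i=0$ and covariance norm at most $Cn/m$, which gives the last claim of (a).

**Part (b).** On the labeled records of $I_1$, fit piecewise polynomials of degree $\ell$ in each arm, on $K\asymp m^{1/(2\lambda+1)}$ equal cubes of $(x,s)$. Clip the fit to $[-1,1]$ and call it $\check\mu$.

By Györfi et al. (2002, Theorem 11.3), clipped least squares on a linear space of dimension $K'$, with $m'$ bounded responses and any design, has mean squared error at most $CK'(1+\log m')/m'$ plus eight times the best squared approximation error. Here $m'\ge cm$ except with probability $e^{-cm}$. The law of $W$ given $R=1$ is at least $c_0$ times its marginal law. Thus $\mathbb E(\check\mu-\mu)^2(W)\le Lm^{-2\lambda/(2\lambda+1)}$.

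Run Algorithm 2 with $(\check\mu(W_i))_i$ in place of each $M_j\tilde Y$. Tune it with $\Delta_{\rm full}$ in place of $\delta$ and $h^{s_\tau}\asymp\Delta:=\max(n^{-1/g},\Delta_{\rm full})$. Step 2 is unchanged. In Step 3, condition also on $\check\mu$. Then $\Sigma_j=0$ and $\|\bar\xi_j\|^2\le4n$, so (10) has expectation at most
$$Lm^{-2\lambda/(2\lambda+1)}+Lh^{-d}(1/n+k_*/n^2)\le L\big(m^{-2\lambda/(2\lambda+1)}+\Delta^2\big).$$
Step 4 completes the proof. ∎

### A.4 Proof of Theorem 2

Throughout, $X$ is uniform and $Y\in\{-1,1\}$. Each observed law below satisfies Assumption 1(a,b) if the potential outcomes are drawn independently of $A$ given $X$, and $R$ independently of $Y$ given $W$. In Steps 1–3, $\rho_0\equiv1$.

Fix a nonzero smooth $\chi$ with values in $[0,1]$ and support in $[1/4,3/4]^d$. Let $\chi_B$ be its rescaling to a dyadic cube $B$ of side $h$. In formulas, $B$ denotes the cube containing $X$.

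Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that if neighboring laws on a hypercube have total variation distance at most $1/2$, then every estimator errs, in worst-case expectation, on at least a quarter of the coordinates. Suppose each sign vector $\theta$ has a prior on the model under which
$$\tau=\Delta'\sum_B\theta_B\chi_B.$$
If neighboring mixtures of $n$-samples are that close, it follows that $\mathcal R_{n,m}\ge c|\Delta'|$. It suffices that their squared Hellinger distance $\mathsf H^2$ is at most $1/4$.

**Lemma 2.** *Let $K\ge\max(h^{-d},n^c)$ and $2\le G\le3\log n$. The cubes $B$ can be refined into equal cubes, called columns, with the following properties.*

- *Each column $F$ carries the same number of groups. A group consists of $G$ sites of the form $F\times\{s\}$.*
- *The total number of groups is between $K$ and $CK$.*
- *For fixed $s'>0$, any values of size at most $c(KG)^{-s'/\bar d}$ on the sites extend to a function in $\frac12\mathcal H^{s'}$. The extension has the same supremum norm and vanishes at $s=0$.*

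*Proof.* Take a dyadic $\eta$ with $2^{d+1}KG\le\eta^{-\bar d}\le CKG$, and columns of side $\eta'=\min(h,\eta)$. Color the columns by their position modulo $2\eta$. Divide the grid $\{\eta,2\eta,\dots,1\}^q$ among the $(2\eta/\eta')^d$ colors, giving each color $\lfloor2^{-d}\eta^{-\bar d}\eta'^d/G\rfloor$ groups of $G$ points. This number is at least one, because $Kh^d\ge1$ and $\eta^{-q}\ge2^dG$. Each column receives the groups of its color, which gives the stated total.

Distinct sites are at distance at least $\eta$ from each other and from $\{s=0\}$. Multiply each value by a smooth cutoff that equals one on its site and is supported within $\eta/3$ of it. The supports are disjoint, and derivatives of order $j$ of the cutoffs are $O(\eta^{-j})$. ∎

Given $X$, let $\Gamma$ be a uniformly chosen group of its column. Then $\Gamma$ is marginally uniform over all groups, and each group belongs to one cube $B$.

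We use two ways of generating $S$ from a sign $\zeta$. In the *grouped scheme*, $G=2$ and $\zeta$ selects one of the two sites of $\Gamma$. In the *binary scheme*, $S=\frac{1+\zeta}2(1,\dots,1)$ and $\mu=s_1-\frac12=\zeta/2$.

**Step 1: regression terms.** Take $\pi=1/2$. In the binary scheme, let $\Delta=n^{-1/g}\asymp h^{s_\tau}$ and $\mathbb E[\zeta\mid X,A]=c\Delta A\theta_B\chi_B(X)$. Then $\nu(\cdot,0)=0$ and $\mathsf H^2\le Cc^2nh^d\Delta^2\le Cc^2$. For small $c$, this gives the lower bound $n^{-1/g}$.

Next put $g'=2+\min(d/s_\tau,1/\lambda)$, $\Delta=m^{-1/g'}$ and $K=h^{-d}\asymp\Delta^{2-g'}$. Then $\Delta\le C\min(h^{s_\tau},K^{-\lambda})$. In the grouped scheme, let $\mathbb E[\zeta\mid X,A,\Gamma]=A\chi_B(X)$ and $\mu=c\Delta\theta_B\zeta$. This law is in the model, with $\Delta'=c\Delta$. Only the law of the labels in $B$ depends on $\theta_B$, so $\mathsf H^2\le Cc^2mh^d\Delta^2\le Cc^2$. This gives the lower bound $m^{-1/g'}$, the first term in either case of $\Delta_{n,m}$.

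**Step 2: the interaction term.** Let $\Delta=\min(\Delta_0,\Delta_{t_*})$. We may assume $\Delta\ge\max(m^{-1/g},\Delta_{\rm full})$, since otherwise this term does not determine $\Delta_{n,m}$.

*Resolutions.* Put $k_*=\Delta^{-1/(\alpha+\beta)}$ and $K_*=k_*^{\beta/\lambda}$. The inequality $\Delta\le\Delta_t$ reads $n^{1+t}m\Delta^g\le k_*K_*^t$. Choose
$$(k,K)=\begin{cases}(k_*,\,n),&K_*\ge n,\\ (k_*,\,K_*),&K_*<n,\ \lambda\ge\alpha,\\ (k_*(K_*/n)^{\lambda/\alpha},\,n),&K_*<n,\ \lambda<\alpha.\end{cases}$$
Using $t=0$ in the first case and $t=t_*$ in the others,
$$k\le k_*,\qquad K\le n,\qquad \Delta k^\alpha\le\min(k^{-\beta},K^{-\lambda}),\qquad n^2m\Delta^g\le kK. \tag{12}$$
Since $m\Delta^g\ge1$ and $n^2\Delta^g\ge k_*$, it follows that
$$kK\ge n^2,\qquad k\ge n,\qquad K\ge m. \tag{13}$$

*The prior.* Let $h^{s_\tau}\asymp\Delta$, and let $\Lambda$ be a large constant chosen below. Use the grouped scheme with Lemma 2 applied to $\Lambda K$. Put $\varsigma=(\Lambda k)^{-1/d}$, so that $\varsigma\le h/10$. Fix a smooth $\psi$ supported in $[-1,1]^d$ with $\sum_{j\in\mathbb Z^d}\psi(\cdot-j)^2=1$. Define
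$$u(x)=\sum_ju_j\,\psi(x/\varsigma-j),$$
keeping only the bumps that meet the support of some $\chi_B$. Each kept bump lies within one cube $B$. Let the $u_j$, and one variable $z_\Gamma$ per group, be independent uniform signs. Then $|u|\le2^{d/2}$, $\mathbb Eu=0$, and $\mathbb Eu^2=1$ wherever $\chi_B\ne0$.

With $\tilde A=2A-1$, $c_1=2^{-d-2}$, $b_1=ck^{-\alpha}$ and $b_2=c\Delta k^\alpha$, set
$$\pi=\frac{1+b_1u}2,\qquad \mathbb E[\zeta\mid X,A,\Gamma]=c_1z_\Gamma\chi_B\,(u-b_1\tilde A),\qquad \mu=b_2\theta_Bz_\Gamma\zeta.$$
For every realization of the signs,
$$\nu=c_1b_2\theta_B\chi_B\,(u-b_1\tilde A),\qquad \tau=-2c_1c^2\Delta\,\theta_B\chi_B.$$
By (12) and Lemma 2, these laws belong to the model when $c$ is small given $\Lambda$.

*The likelihood.* Condition on all $(X_i,\Gamma_i,R_i)$, whose law does not depend on $\theta$, $u$ or $z$. The mixture factorizes over the cubes $B$. With respect to uniform signs, the factor for $B$ is
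$$\mathbb E_{u,z}\prod_{X_i\in B}\big(1+b_1\tilde A_iu(X_i)\big)\Big(1+c_1\zeta_iz_{\Gamma_i}\chi_B(X_i)\{u(X_i)-b_1\tilde A_i\}\Big)\big(1+b_2\theta_BR_iY_iz_{\Gamma_i}\zeta_i\big).$$

Call two records in $B$ *close* if $\|X_i-X_l\|_\infty\le2\varsigma$. If record $i$ is close to no other, $u(X_i)$ is independent of the other values of $u$. The product of its first two factors then averages to
$$1+c_1b_1\tilde A_i\zeta_iz_{\Gamma_i}\chi_B(X_i)\{\mathbb Eu(X_i)^2-1\}=1. \tag{14}$$
We may therefore delete every unlabeled record that is close to no other.

Join two remaining records if they are close or share a group. Different components of this graph involve disjoint latent signs, so the likelihood factorizes over components. Let $\mathcal L_\pm$ be the density of a component with $N$ records when $\theta_B=\pm1$.

If the component has no label, $\mathcal L_+=\mathcal L_-$. The same holds if it has no close pair, by (14) and the symmetry $z\mapsto-z$. Call the other components *informative*.

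The difference $\mathcal L_+-\mathcal L_-$ is a polynomial in $(b_1,b_2)$. It vanishes at $b_2=0$. It also vanishes at $b_1=0$, by the symmetry $(u,z)\mapsto(-u,-z)$. Its mixed derivative is at most $C^N$ in absolute value on $[0,1]^2$, so $|\mathcal L_+-\mathcal L_-|\le C^Nb_1b_2$. Also $\mathcal L_\pm\ge8^{-N}$. Subadditivity of the squared Hellinger distance gives
$$\mathsf H^2\le b_1^2b_2^2\;\mathbb E\sum_{\text{informative components}}C^N, \tag{15}$$
where $C$ depends only on $d$.

*Counting components.* In an informative component, choose a spanning tree that contains a spanning forest of the closeness graph. Suppose this forest has $e$ edges, $r$ trees with at least two vertices, and $s$ isolated vertices. Then $1\le r\le e$ and $N=e+r+s$, and the spanning tree has $r+s-1$ same-group edges. The $s$ isolated vertices are labeled, because they were not deleted. Mark them, or mark one labeled vertex if $s=0$.

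There are at most $\binom nNN^{N-2}4^N\le(Cn)^N$ trees on $N$ indices with edge types and marks. Reveal the records one at a time along a fixed such tree. The probability that its root lies in $B$, its edges hold, and its marked records are labeled is at most
$$C^N\Lambda^{1-N}h^d\,k^{-e}K^{-(r+s-1)}\epsilon^{\max(s,1)}.$$
Put $x=n/k$ and $y=n/K$. By (12) and (13), $y\ge1$, $xy\le1$ and $\epsilon y\le1$. Hence
$$x^ey^{r+s-1}\epsilon^{\max(s,1)}\le(xy)^e\,y^{s-1}\epsilon^{\max(s,1)}\le xy\epsilon.$$
For large $\Lambda$, the expectation in (15) is therefore at most
$$nh^d\,xy\epsilon\sum_{N\ge2}C^N\Lambda^{1-N}\le Ch^d\,\frac{n^2m}{kK}.$$
By (12), $\mathsf H^2\le Cc^4\Delta^gn^2m/(kK)\le Cc^4$. Taking $c$ small proves the lower bound $\min(\Delta_0,\Delta_{t_*})$.

**Step 3: the complete-data term, and estimators that ignore $S$.** By Step 1 we may assume $\Delta:=\Delta_{\rm full}\ge n^{-1/g}$. Take $k=\Delta^{-1/(\alpha+\beta)}=n^2\Delta^g\ge n$, and define $h,u,\pi,b_1,b_2$ as in Step 2. Use the binary scheme with
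$$\mathbb E[\zeta\mid X,A]=b_2\theta_B\chi_B\,(u-b_1\tilde A).$$
This law is in the model, with $\tau=-c^2\Delta\theta_B\chi_B$. Given $\zeta$, the outcome carries no information on $\theta$.

As in (14), records close to no other drop out. Form components using closeness alone. The symmetry $u\mapsto-u$ at $b_1=0$ again yields (15), now over components with $N\ge2$. The tree count gives
$$\mathsf H^2\le c^4\Delta^2nh^d\sum_{N\ge2}C^N\Big(\frac n{\Lambda k}\Big)^{N-1}\le Cc^4\,\frac{n^2\Delta^g}k=Cc^4.$$
This proves the lower bound $\Delta_{\rm full}$.

Now hide $S$. Use the same construction with $\Delta=\Delta_0\ge m^{-1/g}$ and $k=\Delta^{-1/(\alpha+\beta)}=nm\Delta^g\ge n$. In the likelihood, $\zeta_i$ is replaced by $R_iY_i/2$. An informative component must now contain a label, which multiplies its count by at most $N\epsilon$. So $\mathsf H^2\le Cc^4nm\Delta^g/k=Cc^4$. This proves the last claim of the theorem.

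**Step 4: unknown labeling.** By Step 1 we may assume $\lambda+\kappa<1/g$. Take $h^{s_\tau}\asymp n^{-\lambda-\kappa}$, so that $h^{-d}\le n$. Apply Lemma 2 with $K=n$ and $G=2\lceil\log n\rceil$. Let $t_j$, $j\in\mathbb Z_G$, be the $G$ equally spaced angles in order, with $t_0=0$. Put
$$v_j=\cosh(1/G)-\cos t_j\ge\frac1{2G^2},\qquad b_1=cG^{-2}(nG)^{-\kappa},\qquad b_2=cG^{-2}(nG)^{-\lambda}.$$

Let $\pi=1/2$. With probability $1-A\chi_B(X)$, set $S=0$, where $\mu=0$ and $\rho_0=1/2$. Otherwise $S$ is a site of the group $\Gamma$. Give each group an independent uniform shift $\vartheta\in\mathbb Z_G$. At its site $j$, with $j'=j+\vartheta$, set
$$\mathbb P(\text{site }j)\propto v_{j'}-b_1,\qquad \rho_0=\frac{v_{j'}}{2(v_{j'}-b_1)},\qquad \mu=\frac{\theta_Bb_2(-1)^{j'}}{v_{j'}}.$$
By Lemma 2, $\mu$ and $\rho_0-1/2$ have admissible extensions. For all shifts, $\nu(\cdot,0)=0$ and
$$\tau=-\theta_B\chi_B\,b_1b_2\,\frac{\sum_j(-1)^j/v_j}{\sum_j(v_j-b_1)}.$$
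The denominator is of order $G$. The Poisson kernel identity
$$\frac{\sinh y}{\cosh y-\cos t}=\sum_{r\in\mathbb Z}e^{-|r|y+\mathrm irt}$$
gives
$$\frac1G\sum_j\frac{(-1)^j}{v_j}=\frac1{\sinh(1/G)\sinh(1/2)}\asymp G.$$
Hence $|\Delta'|\asymp G^{-3}(nG)^{-\lambda-\kappa}$, and $\tau\in\mathcal H^{s_\tau}$.

Condition on $(X,A)$, on which records have $S=0$, and on the groups of the others. The law of these variables does not depend on $\theta$ or the shifts. Up to a fixed normalization, a record at site $j$ contributes
$$v_{j'}-b_1-\tfrac\epsilon2v_{j'}\quad\text{if unlabeled},\qquad \tfrac\epsilon4\{v_{j'}+Y\theta_Bb_2(-1)^{j'}\}\quad\text{if labeled}.$$
For a group with $N$ records, the part of the product that is odd in $\theta_B$ is $(-1)^\vartheta$ times a trigonometric polynomial in $t_\vartheta$ of degree less than $N$. Its average over $\vartheta$ is zero when $N\le G/2$.

Neighboring mixtures thus agree unless some group receives more than $G/2$ records. A record falls in a given group with probability at most $1/n$, so this event has probability at most $Cn/(G/2)!\to0$. Assouad's lemma gives $\mathcal R_{n,m}\ge n^{-\lambda-\kappa}/L$. Together with Steps 1–3, this proves the theorem. ∎
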